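# The Price of Noise in On-line Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conversion strategy turns an on-line algorithm that makes at most $k$ mistakes on clean data into one that tolerates $r$ corrupted examples. We show that the best possible mistake bound of such a strategy is
$$2(k+r)+\Theta\Big(\sqrt{kr\ln(e+k/r)}\Big)$$
whenever each parameter is at least polylogarithmic in the other. When $r=o(k)$ we also determine the constant: the optimum is $2k+(1+o(1))\sqrt{2kr\ln(k/r)}$. For randomized strategies both expressions are halved. The lower bounds hold for classes of boolean functions of Littlestone dimension $k$, and they come from list-decodable codes written into the positions of the corrupted examples. The upper bounds are attained by explicit strategies that only run copies of the given algorithm.

**Keywords:** On-line learning, conversion strategies, mistake bounds, Littlestone dimension, list decoding, chaining.

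## 1. Introduction

In each trial of on-line prediction an algorithm receives an instance, predicts a binary outcome, and is then told the outcome. Suppose that an algorithm $A$ makes at most $k$ mistakes on every sequence in a set $\Sigma$ that is closed under taking subsequences. How many mistakes are unavoidable if an adversary may corrupt $r$ of the examples?

Cesa-Bianchi, Freund, Helmbold and Warmuth (1996) gave two *conversion strategies* for this problem, $C_{\rm bin}$ and $C_{\rm exp}$. The second was found independently by Auer and Long (1999). Both make at most $4.4035(k+r)$ mistakes. On numerical evidence, Cesa-Bianchi et al. conjectured the finer bound
$$2(k+r)+2\sqrt{kr\ln\Big(e-1+\frac{\max(k,r)}{\min(k,r)}\Big)}+2.807\sqrt{kr}. \tag{1}$$
Their lower bound, due to Littlestone and Warmuth (1994), was $k+2r$. They left the gap as an open problem.

Later work concerns sequences labeled by a class of functions. There the least possible $k$ is the Littlestone dimension of the class (Littlestone, 1988). Ben-David, Pál and Shalev-Shwartz (2009) obtained regret $O(\sqrt{kT\ln T})$ in $T$ trials. Alon et al. (2021) removed the logarithm, and Ashkezari and Ben-David (2026) did the same for arbitrary label sets. Both proofs go through minimax duality. Filmus, Hanneke, Mehalel and Moran (2023) deduced the deterministic mistake bound $2r+\Theta(k)+O(\sqrt{kr})$.

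These results identify the leading term when $r$ is much larger than $k$. When corruptions are few, the published bounds known to us leave even the leading term anywhere between $k$ and $2k$.

We show that the optimum is $2(k+r)+\Theta(\sqrt{kr\ln(e+k/r)})$, unless one parameter is less than polylogarithmic in the other. Thus the leading term of (1) is correct, but its symmetry is not. The logarithm is necessary when $k\gg r$ and unnecessary when $r\gg k$. For $r=o(k)$ we determine the second term with its constant. We do not determine this constant when $r/k$ stays bounded away from zero.

The main work is the lower bound. To force about $n/2$ mistakes among $n$ examples, an opponent of $A$ must show it almost every example on which it errs. The opponent cannot present a corrupted example as a clean one. Hence $A$ can narrow down the positions of the corruptions from what it has *not* been shown. We place in these positions a coded description of the outcomes still to come. Each corruption conveys about $\frac12\ln(k/r)$ nats, which is exactly what the upper bound allows.

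For the upper bounds we first sharpen the analysis of $C_{\rm exp}$. It turns out to be optimal to second order when $r=o(k)$. We then give a new strategy $C_{\rm chain}$ for large $r$. The order of its bound was known for function classes from the papers above. What is new is an explicit strategy that uses nothing but $A$.

Section 2 states the main theorems and proves the upper bounds. Section 3 proves the lower bounds, and Section 4 lists what remains open. Two coding lemmas are proved in the appendix.

**Notation.** Outcomes are $\pm1$, and $[n]=\{1,\dots,n\}$. A sequence of examples is *$r$-corrupted* if it differs from some member of $\Sigma$ in at most $r$ trials. After fixing such a member, we call these trials *corrupted* and the others *clean*. Every subsequence of an $r$-corrupted sequence is $r$-corrupted. The algorithm $A$ is deterministic and is defined on all inputs. The parameters $k$ and $r$ are positive integers.

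## 2. Conversion strategies

A conversion strategy receives $k$, $r$ and $A$, and predicts on an $r$-corrupted sequence. Let $\mathrm{Conv}(k,r)$ be the least mistake bound that a deterministic strategy can guarantee for all $A$ and $\Sigma$.

For a class $\mathcal F$ of $\pm1$-valued functions, let $\mathrm{Opt}(\mathcal F,r)$ be the optimal deterministic mistake bound on sequences on which some member of $\mathcal F$ errs at most $r$ times. Put
$$\mathrm{Opt}(k,r)=\sup\{\mathrm{Opt}(\mathcal F,r):\ \mathrm{Opt}(\mathcal F,0)\le k\}.$$
Define $\mathrm{Conv}^{\rm rand}$ and $\mathrm{Opt}^{\rm rand}$ in the same way, using the expected number of mistakes of a randomized predictor on the corrupted sequence. The meaning of $k$ is unchanged. Clearly $\mathrm{Opt}\le\mathrm{Conv}$ and $\mathrm{Opt}^{\rm rand}\le\mathrm{Conv}^{\rm rand}$.

In our two main theorems, $M$ denotes any one of the four functions
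$$\mathrm{Opt},\qquad \mathrm{Conv},\qquad 2\,\mathrm{Opt}^{\rm rand},\qquad 2\,\mathrm{Conv}^{\rm rand}.$$

**THEOREM 1** *If $k/r\to\infty$ and $r\ge(\ln k)^6$, then*
$$M(k,r)=2k+(1+o(1))\sqrt{2kr\ln(k/r)}.$$

**THEOREM 2** *There are absolute constants $c_0,c_1,c_2>0$ such that*
$$c_1\sqrt{kr\ln(e+k/r)}\ \le\ M(k,r)-2(k+r)\ \le\ c_2\sqrt{kr\ln(e+k/r)}.$$
*The upper bound holds for all $k$ and $r$. The lower bound holds whenever $\min(k,r)$ is at least $c_0$ and at least $(\ln\max(k,r))^6$.*

Some restriction on the lower bound is needed. For $r=1$, restarting $A$ after its $(k+1)$st mistake gives at most $2k+1$ mistakes.

The proofs of both theorems are completed in Section 3.4.

### 2.1. Potentials and variants

A *potential* is a real function $\Psi$ on finite sequences of examples that vanishes on the empty sequence and satisfies
$$\tfrac12\Psi\big(s,(x,+1)\big)+\tfrac12\Psi\big(s,(x,-1)\big)\ge\Psi(s)+1$$
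for all $s$ and $x$. The following standard argument, in the style of Vovk (1990), turns a potential into a strategy.

**LEMMA 1** *Every potential $\Psi$ defines a deterministic and a randomized predictor with the following property. If $\Psi\le m$ on all subsequences of the input, then the first makes at most $m$ mistakes and the second makes at most $m/2$ expected mistakes.*

**Proof:** Each predictor keeps a recorded subsequence $s$. Given $x$, let $\Delta_y=\Psi(s,(x,y))-\Psi(s)$, so that $\Delta_{+1}+\Delta_{-1}\ge2$.

The deterministic predictor chooses the $y$ with the smaller $\Delta_y$, and records the trial only if it errs. Each mistake raises $\Psi(s)$ by at least 1.

The randomized predictor does the same if some $\Delta_y$ is negative. In that case a mistake raises $\Psi(s)$ by at least 2. Otherwise it predicts $-y$ with probability $\Delta_y/(\Delta_{+1}+\Delta_{-1})$ and records the trial. In both cases the probability of a mistake is at most half the increase of $\Psi(s)$. ∎

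A *variant* of $A$ is specified by an infinite bit string $v$. It holds a state of $A$ and predicts as $A$ does in that state. On its $i$th mistake it feeds the example to its copy of $A$ if $v_i=1$. In all other trials its state is unchanged.

We draw the bits independently, each equal to 1 with probability $p\in(0,1)$, and write $\mathbf E_v$ for the expectation. Only the first $t$ bits matter in $t$ trials, so these expectations are finite sums.

Let $L_v$ be the number of mistakes of $v$, and let $d_v$ be the number of its mistakes on clean trials. Call $v$ *honest* if it has fed no corrupted example to $A$.

The analysis of Cesa-Bianchi et al. (1996) follows one honest copy of $A$. We add up the weights of all of them. The next lemma is a form of the fractional covers of Alon et al. (2021) and Ashkezari and Ben-David (2026).

**LEMMA 2** *For every $r$-corrupted sequence and every $\theta\ge0$,*
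$$\mathbf E_v\big[\mathbf 1\{v\text{ is honest}\}\,e^{-\theta d_v}\big]\ \ge\ (1-p)^r\gamma^k,\qquad\text{where }\ \gamma=\frac{p}{e^\theta-1+p}.$$

**Proof:** Let $u_v$ be the number of examples that $v$ has fed to $A$. Consider
$$Z_v=\mathbf 1\{v\text{ is honest}\}\,e^{-\theta d_v}\gamma^{-u_v},$$
which is initially 1. A correct prediction leaves $Z_v$ unchanged. A mistake uses a fresh bit of $v$. On a clean trial it multiplies $Z_v$ by $e^{-\theta}(1-p+p/\gamma)=1$ in expectation. On a corrupted trial it multiplies $Z_v$ by $1-p$ in expectation. Hence $\mathbf E_vZ_v\ge(1-p)^r$.

The examples fed by an honest variant form a sequence in $\Sigma$, and $A$ errs on each of them. So $u_v\le k$ for honest $v$. Since $\gamma\le1$, the lemma follows. ∎

### 2.2. The conversion strategy $C_{\rm exp}$

**THEOREM 3** *For all $\alpha,\gamma\in(0,1)$,*
$$M(k,r)\le\frac{r\ln(1/\alpha)+k\ln(1/\gamma)}{-\ln\big(1-\frac12(1-\alpha)(1-\gamma)\big)}. \tag{2}$$
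*In particular $M(k,r)\le4.173(k+r)$, and for $r\le k/100$,*
$$M(k,r)\le2k+\sqrt{2kr\ln(k/r)}+O(\sqrt{kr}). \tag{3}$$

**Proof:** Define $\theta$ and $p$ by $e^{-\theta}=\alpha+(1-\alpha)\gamma$ and $e^{-\theta}(1-p)=\alpha$. Then $\gamma=p/(e^\theta-1+p)$.

Let $W=\mathbf E_v\,e^{-\theta L_v}$, and let $c$ be the denominator of (2). Averaged over the two outcomes, a trial multiplies $W$ by $(1+e^{-\theta})/2=e^{-c}$. By concavity of the logarithm, $\Psi=-(\ln W)/c$ is a potential. On an $r$-corrupted sequence we have $L_v\le r+d_v$, so Lemma 2 gives $W\ge\alpha^r\gamma^k$. Lemma 1 now yields (2).

The choice $\alpha=\gamma=0.21$ gives the constant $4.173$.

For (3), put $\Lambda=\ln(k/r)$, $\alpha=\sqrt{r/k}$, $\eta=\sqrt{2r\Lambda/k}$ and $\gamma=e^{-\eta}$. We have
$$e^{-c}=e^{-\eta/2}\cosh(\eta/2)\big(1+\alpha\tanh(\eta/2)\big),$$
so $c\ge\frac\eta2(1-\frac\eta4-\alpha)$. Since $\eta/4+\alpha<1/2$, the bound (2) is at most
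$$\frac{2k+r\Lambda/\eta}{1-\eta/4-\alpha}=2k+\frac{r\Lambda}\eta+\frac{k\eta}2+O(k\alpha+k\eta^2).$$
The two middle terms add up to $\sqrt{2kr\Lambda}$, and the last term is $O(\sqrt{kr})$. ∎

The deterministic strategy in this proof is $C_{\rm exp}$ with parameters $\alpha$ and $\beta=(1-\alpha)\gamma$. Only the analysis and the tuning are new. The second term of (3) is smaller than that of (1) by a factor tending to $\sqrt2$ as $k/r\to\infty$.

### 2.3. The conversion strategy $C_{\rm chain}$

The bound (2) is symmetric in $k$ and $r$, so it still contains a logarithm when $r\gg k$. To remove it we compare variants with one another at a sequence of doubling learning rates.

Hierarchies of this kind appear in the chaining forecaster of Gaillard and Gerchinovitz (2015). Our control of a variant's correct predictions on corrupted trials follows an observation of Ashkezari and Ben-David (2026).

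Let $V_{vw}$ be the number of trials on which $v$ is right and $w$ is wrong. The strategy is given in Figure 1.

> **Strategy $C_{\rm chain}$**
>
> **Input:** An algorithm $A$ and integers $k,r$ with $r\ge16k$.
>
> 1. Set $p=k/r$, $\eta_j=2^j\sqrt{k/r}$ and $\mu=\eta_0/4$. Let $J$ be the least $j$ with $\eta_j>1/4$.
> 2. On a sequence of length $t$, define
> $$B(v)=e^{\mu(t-2L_v)-\mu^2t/2},\qquad B_j(v,w)=e^{\eta_j(L_v-L_w)-2\eta_j^2V_{vw}}.$$
> 3. Define $W_J(v)=1$ and, for $j=J-1,\dots,0$,
> $$W_j(v)=\tfrac12+\tfrac12\,\mathbf E_w\sqrt{B_j(v,w)\,W_{j+1}(w)}.$$
> 4. Define $W=\mathbf E_v\sqrt{B(v)W_0(v)}$, and predict as in Lemma 1 with
> $$\Psi=t-\frac{2\ln W}{\mu(1-\mu/2)}.$$

*Figure 1.* The conversion strategy $C_{\rm chain}$.

**THEOREM 4** *Let $r\ge16k$ and $0\le r'\le r$. On every $r'$-corrupted sequence, $C_{\rm chain}$ makes at most $2r'+71\sqrt{kr}$ mistakes. Its randomized form makes at most half as many in expectation.*

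In particular, taking $r=T\ge16k$ gives an explicit algorithm with regret at most $36\sqrt{kT}$ in $T$ trials for every class of Littlestone dimension $k$.

**Proof:** Call a positive function on sequences *fair* if it starts at 1 and its average over the two outcomes never increases in a trial. Weighted averages of fair functions are fair. By the Cauchy–Schwarz inequality, so is the geometric mean of two fair functions.

The function $B(v)$ is fair because $\cosh\mu\le e^{\mu^2/2}$. The function $B_j(v,w)$ changes only when $v$ and $w$ disagree. It is fair for $j<J$ because, for $0<\eta\le1/4$,
$$e^\eta+e^{-\eta-2\eta^2}\le(1+\eta+0.6\eta^2)+(1-\eta-2\eta^2+1.125\eta^2)\le2.$$
Thus $W$ is fair, and $\Psi$ is a potential.

Now fix a sequence of length $t$ with exactly $\rho\le r'$ corrupted trials. For $j<J$ we have $e^{5\eta_j^2}-1\le6\eta_j^2=6\cdot4^jp$. Also $(1-p)^r\ge e^{-1.04k}$. Lemma 2 therefore gives
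$$\mathbf E_w\big[\mathbf 1\{w\text{ is honest}\}\,e^{-5\eta_j^2d_w}\big]\ge e^{-a_j},\qquad a_j=k(3+j\ln4). \tag{4}$$
Put $g_J=0$ and $g_j=\ln2+a_j+g_{j+1}/2$. We claim that every honest $v$ satisfies
$$\ln W_j(v)\ge\frac{\eta_j}2(L_v-\rho)-2\eta_j^2d_v-g_j. \tag{5}$$

For $j=J$ this follows from $L_v-\rho\le d_v$ and $\eta_J>1/4$. Let $j<J$, and assume the claim for $j+1$. If $L_v\le\rho$, then (5) follows from $W_j(v)\ge1/2$.

If $L_v>\rho$, then $v$ is right on $\rho-(L_v-d_v)\le d_v$ corrupted trials. Hence $V_{vw}\le d_v+d_w$ for every $w$. For honest $w$, the induction hypothesis and $\eta_{j+1}=2\eta_j$ give
$$\tfrac12\ln\big(B_j(v,w)W_{j+1}(w)\big)\ge\frac{\eta_j}2(L_v-\rho)-\eta_j^2d_v-5\eta_j^2d_w-\frac{g_{j+1}}2.$$
Exponentiating and applying (4) proves (5).

By (5) with $j=0$, every honest $v$ satisfies
$$\ln\big(B(v)W_0(v)\big)\ge\mu(1-\mu/2)t-2\mu\rho-2\eta_0^2d_v-g_0.$$
Moreover $g_0\le\sum_{j\ge0}2^{-j}(\ln2+a_j)\le11k$ and $a_0=3k$. One more application of (4) gives
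$$2\ln W\ge\mu(1-\mu/2)t-2\mu\rho-17k.$$
Since $\mu=\frac14\sqrt{k/r}\le\frac1{16}$, we obtain
$$\Psi\le\frac{2r'+68\sqrt{kr}}{1-\mu/2}\le2r'+71\sqrt{kr}.$$
Lemma 1 completes the proof. ∎

## 3. Lower bounds

Say that a class $\mathcal F$ *$r$-shatters depth $n$* if instances $x_t$ can be chosen as functions of $y_1,\dots,y_{t-1}$ so that, for every $y\in\{\pm1\}^n$, some member of $\mathcal F$ errs at most $r$ times on $(x_1,y_1),\dots,(x_n,y_n)$.

An adversary then forces $n$ mistakes on a deterministic predictor by always contradicting it. Random outcomes force $n/2$ expected mistakes on a randomized predictor. Let $\mathrm{Low}(k,r)$ be the largest depth that is $r$-shattered by a class with $\mathrm{Opt}(\mathcal F,0)\le k$. Then $M(k,r)\ge\mathrm{Low}(k,r)$.

**THEOREM 5** *If $k/r\to\infty$ and $r\ge(\ln k)^6$, then*
$$\mathrm{Low}(k,r)\ge2k+(1-o(1))\sqrt{2kr\ln(k/r)}.$$

We need two codes. They come from the usual random coding arguments for list decoding (Elias, 1991) and for covering (Delsarte & Piret, 1986). Proofs are given in the appendix.

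**LEMMA 3** *Let $P$ and $s$ be positive integers and let $0<\varphi<1$. Given at most $\varphi^{-s}$ messages, one can assign to each a subset of $[P]$ of size at most $s$, called its signal, so that every $D\subseteq[P]$ with $|D|\le\varphi P$ contains the signals of at most $P+1$ messages.*

**LEMMA 4** *Let $m$ be a positive integer, let $h>0$, and suppose that $\xi=(h+2)/m\le1$. There is a set $\mathcal B\subseteq\{\pm1\}^m$, closed under negation, such that every $y\in\{\pm1\}^m$ has inner product at least $h$ with some member of $\mathcal B$, and*
$$|\mathcal B|\le2(m+1)^2e^{m(\xi^2+\xi^4)/2}.$$

### 3.1. From block predictors to function classes

Divide $[n]$ into consecutive *blocks* of length $b$, the last possibly shorter. Suppose that each $y\in\{\pm1\}^n$ is assigned a set $C(y)\subseteq[n]$ of size at most $r$.

A *block predictor* runs on a pair $(y,S)$ with $S\subseteq[n]$. At the start of each block it sees the parts of $y$ and $S$ that lie in earlier blocks. It then outputs predictions $\hat y_t$ for the whole block.

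Call $S$ *admissible* for $y$ if $S\cap C(y)=\emptyset$ and, in the run on $(y,S)$, we have $\hat y_t\ne y_t$ for all $t\in S$. One should think of $S$ as the mistakes that an opponent chooses to show.

**LEMMA 5** *Suppose that, for some block predictor, all admissible sets for all $y$ have size at most $k_0$. Then some class $\mathcal F$ with*
$$\mathrm{Opt}(\mathcal F,0)\le k_0+r+\lceil n/b\rceil$$
*$r$-shatters depth $n$.*

**Proof:** The instances are the pairs $(u,t)$, where $t\in[n]$ and $u$ is a string of outcomes for all blocks preceding that of $t$. The class consists of the functions
$$f_y(u,t)=\begin{cases}y_t&\text{if $u$ is a prefix of $y$ and }t\notin C(y),\\-y_t&\text{if $u$ is a prefix of $y$ and }t\in C(y),\\+1&\text{if $u$ is not a prefix of $y$.}\end{cases}$$
In trial $t$, present $(u,t)$ with $u$ equal to the outcomes of the preceding blocks. Then $f_y$ errs only on $C(y)$, so $\mathcal F$ $r$-shatters depth $n$.

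We now give a learner for an unknown target $f_y$, with instances arriving in any order. It remembers all labels it has seen, and so errs at most once on each instance. It keeps a string $u^*$ that is known to be a prefix of $y$, initially empty. The block following $u^*$ is the *current* block. On a new instance $(u,t)$ it acts as follows.

1. If $u$ is a proper prefix of $u^*$, it reads $y_t$ from $u^*$ and predicts $y_t$.
2. If $u=u^*$, it follows the block predictor. For the past of $y$ it supplies $u^*$. For the past of $S$ it supplies the positions in earlier blocks on which it erred under this rule and whose observed label agrees with $u^*$.
3. Otherwise it predicts $+1$. If this is a mistake, then $u$ is a prefix of $y$ longer than $u^*$, and it sets $u^*=u$.

Rule 3 causes at most $\lceil n/b\rceil$ mistakes. Rules 1 and 2 together cause at most $r$ mistakes with $t\in C(y)$.

All other mistakes occur under rule 2 with $t\notin C(y)$. Let $S$ be the set of their positions. Once $u^*$ has passed a block, that block is never current again. So whenever rule 2 was used, the block predictor received exactly the past of $(y,S)$. Hence $S$ is admissible, and $|S|\le k_0$. ∎

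### 3.2. The construction

Fix $\varepsilon\in(0,1/2)$. Asymptotic notation refers to the limit in Theorem 5 and is uniform in $y$ and $S$. We assume throughout that $k/r$ is sufficiently large. Put
$$\Lambda=\ln(k/r),\qquad E=\sqrt{2kr\Lambda},\qquad n=2k+\lfloor(1-2\varepsilon)E\rfloor,$$
$$\ell=\lceil\log_2(n+1)\rceil,\qquad K=\ell^2,\qquad b=\lceil\sqrt k/K\rceil,\qquad h=(1-\varepsilon)E/K^2.$$
Let $\lambda$ be the least multiple of $b$ that is at least $k/(K\Lambda^2)$. Let $m$ be the greatest multiple of $b$ that is at most $2k(1-\Lambda^{-1/2})/K^2$.

We have $\Lambda\to\infty$, $\Lambda\le\ell$, $r=\Omega(\ell^6)$ and $E/k=\sqrt{2\Lambda}\,e^{-\Lambda/2}$. It follows that
$$\lambda\sim\frac k{K\Lambda^2},\qquad m\sim\frac{2k}{K^2},\qquad r+\frac nb+K^2b=o(E),\qquad\frac EK=o(\lambda). \tag{6}$$

Let $\mathcal B$ be the code of Lemma 4 for $m$ and $h$. We have $h\to\infty$, $h/m\to0$ and $\ln m=o(r\Lambda/K^2)$. Therefore
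$$\ln|\mathcal B|\le\big((1-\varepsilon)^2+o(1)\big)\frac{r\Lambda}{2K^2}. \tag{7}$$

**Segments.** We cut $y$ into *segments*, each a union of consecutive blocks. Whether a segment ends at a given block boundary depends only on the outcomes up to that boundary. There are two kinds.

The *height* of a *plain* segment is the absolute value of the sum of its outcomes. Its *sign* is the sign of that sum, taken to be $+1$ if the sum is zero. Its *threshold* is
$$\frac{E+\text{total height of all earlier plain segments}}K.$$
A plain segment ends at the first block boundary at which the absolute value of its running sum reaches the threshold, or its length reaches $\lambda$, or $y$ ends. It is *full* if its length is $\lambda$.

A *coded* segment ends at the first block boundary at which its outcomes have inner product at least $h$ with the equally long prefix of some word of $\mathcal B$. Its *name* is the first such word in a fixed order. By Lemma 4 its length is at most $m$. Since $\mathcal B$ is closed under negation, the running inner product with every word of $\mathcal B$ has absolute value less than $h+b$ at every block boundary of the segment.

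We cut plain segments until $K$ full ones have been completed. Next come $K^2$ coded segments, arranged in $K$ consecutive *groups* of $K$. The rest of $y$ is cut into plain segments.

Let us check that this fits into $[n]$. A plain segment that reaches its threshold raises the threshold by a factor of at least $1+1/K$. The total height is at most $n$, so there are $O(K\ln(1+n/E))=O(K\Lambda)$ plain segments that are not full. The initial plain segments therefore have total length $O(K\Lambda\lambda)=O(k/\Lambda)$. The coded segments have total length at most $2k(1-\Lambda^{-1/2})$. So the coded segments end before position $2k\le n$.

There are at most $n/\lambda$ full segments. Hence the number of plain segments is at most an integer $N=O(K\Lambda^2)$ that does not depend on $y$.

**The corrupted positions.** The set $C(y)$ carries two kinds of message.

The *header* is the list of signs of all plain segments, padded to $N$ bits. It is sent repeatedly. Put $t_0=0$, and let $t_{j+1}-t_j$ be the least multiple of $b$ that is at least $t_j/8+E/\Lambda$. The intervals $(t_j,t_{j+1}]$ are called *stretches*.

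In each stretch contained in $[n]$, apply Lemma 3 to the $2^N$ possible headers, with $\varphi=3/4$ and $s=3N$. Put the signal of the true header into $C(y)$. There are $O(\ln(n\Lambda/E))=O(\Lambda)$ such stretches. So this uses at most $r_0=O(K\Lambda^3)=o(r)$ positions.

The *$i$th group message* is the list of the $K$ names in group $i$. It is sent in the $i$th full segment, for $1\le i\le K$. Put
$$P=\lfloor\lambda/4\rfloor,\qquad\varphi=\frac E{KP},\qquad s=\Big\lfloor\frac{r-r_0}K\Big\rfloor.$$
Then $\ln(1/\varphi)\sim\Lambda/2$ and $s\sim r/K$. By (7) we have $|\mathcal B|^K\le\varphi^{-s}$, so Lemma 3 applies to the possible group messages.

The *carriers* of the $i$th full segment are its first $P$ positions whose outcome differs from its sign. Identify them with $[P]$, and put the signal of the $i$th group message into $C(y)$. If the segment has fewer than $P$ such positions, this message is not sent.

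In total, $|C(y)|\le r_0+Ks\le r$.

**The predictor.** The block predictor is given in Figure 2.

> **Block predictor**
>
> 1. Keep the list of all headers that agree with the signs of the completed plain segments and whose signals avoid $S$ in all completed stretches.
> 2. During group $i$, keep the list of all group messages that agree with the names of the completed segments of that group. If the $i$th message was sent, keep only those whose signal avoids $S$.
> 3. At the start of each segment, guess its sign or name by a plurality vote of the relevant list.
> 4. Throughout a plain segment, predict the guessed sign. Throughout a coded segment, predict the successive entries of the guessed word.

*Figure 2.* The block predictor used for the lower bound.

If $S\cap C(y)=\emptyset$, then each list always contains the true message. Lists only shrink, and a wrong guess removes at least half of the list when the segment ends. So once a list has at most $n+1$ members, it produces at most $\ell$ further wrong guesses.

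### 3.3. Analysis of the construction

**LEMMA 6** *For every $y$ and every set $S$ admissible for $y$,*
$$n-2|S|\ge(1-\varepsilon-o(1))E.$$

**Proof:** Let $\tau$ be the right end of the first stretch contained in $[n]$ that has at least a quarter of its positions in $S$. If there is none, let $\tau=n$.

Call a segment *late* if all its positions exceed $\tau$. Let $G$ be the total height of the late plain segments, and put $Q=E+\tau+G$. An *omission* is a position $t>\tau$ with $\hat y_t\ne y_t$ and $t\notin S$. Let $Z$ be the number of omissions. Since every position of $S$ is mispredicted,
$$n-2|S|=\big(\tau-2|S\cap[\tau]|\big)+\sum_{t>\tau}\hat y_ty_t+2Z. \tag{8}$$
We bound the first two terms in four steps.

*Step 1: the positions up to $\tau$.* Let $(t_j,t_{j+1}]$ be the stretch containing $\tau$. Then $|S\cap[\tau]|\le t_j/4+(\tau-t_j)$ and $\tau-t_j\le\tau/8+E/\Lambda+b$. Hence
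$$\tau-2|S\cap[\tau]|\ \ge\ \frac\tau2-\frac32(\tau-t_j)\ \ge\ \frac\tau4-o(E). \tag{9}$$

*Step 2: the late plain segments.* At most one segment contains both $\tau$ and $\tau+1$. If it is plain, its height is at most $(E+\tau)/K+b\le Q$. The plain segments that end by $\tau$ have total height at most $\tau$. So every threshold is at most $2Q/K$. At each block boundary, the running sum of any plain segment therefore has absolute value at most $2Q/K+b\le3Q/K$.

If there are late segments, then $\tau<n$, and by Lemma 3 the list of headers has at most $n+1$ members from time $\tau$ on. So at most $\ell$ late plain segments have a wrongly guessed sign.

A plain segment contributes its height to $\sum\hat y_ty_t$ if its sign is guessed correctly, and minus its height otherwise. The late plain segments thus contribute at least
$$G-6\ell Q/K=G-o(Q). \tag{10}$$
If some segment contains both $\tau$ and $\tau+1$, its part after $\tau$ contributes at least $-\max(6Q/K,\,2h+2b)=-o(Q)$.

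*Step 3: the late coded segments.* Call group $i$ *safe* if the $i$th full segment satisfies all of the following:

- (a) it is late;
- (b) its sign was guessed correctly;
- (c) it has $P$ carriers;
- (d) it contains at most $E/K$ omissions.

Suppose that group $i$ is safe. By (b), every carrier is mispredicted, so by (a) the carriers outside $S$ are omissions. By (d) there are at most $E/K=\varphi P$ of them. Lemma 3 shows that the list for group $i$ has at most $P+1\le n+1$ members. Hence at most $\ell$ names in the group are guessed wrongly.

A coded segment contributes at least $h$ if its name is guessed correctly, and at least $-(h+b)$ in any case. All segments of a safe group are late, so the group contributes at least $Kh-\ell(2h+b)$.

The late segments of an unsafe group contribute at least $-K(h+b)$. By (6) and the definition of $h$, this is at least $Kh-2E/K$. If $U$ groups are unsafe, the late coded segments therefore contribute at least
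$$K^2h-K\ell(2h+b)-\frac{2E}KU=(1-\varepsilon)E-o(E)-\frac{2E}KU. \tag{11}$$

*Step 4: the number of unsafe groups.* At most $\tau/\lambda+1$ full segments violate (a). Among the late ones, at most $\ell$ violate (b). A late full segment that violates (c) has height greater than $\lambda-2P\ge\lambda/2$, so there are at most $2G/\lambda$ of these. At most $ZK/E$ violate (d). By (6),
$$\frac{2E}KU\ \le\ \frac{2E}K\Big(\frac{\tau+2G}\lambda+\ell+1\Big)+2Z\ =\ o(Q)+2Z. \tag{12}$$

Substitute (9)–(12) into (8). The terms $2Z$ cancel, and we obtain
$$n-2|S|\ge\frac\tau4+G+(1-\varepsilon)E-o(E+\tau+G)\ge(1-\varepsilon-o(1))E.\qquad∎$$

**Proof of Theorem 5:** By Lemma 6 and the choice of $n$, every admissible set has size at most $k-(\varepsilon/2-o(1))E$. By (6), $r+\lceil n/b\rceil=o(E)$. So Lemma 5 eventually gives a class with $\mathrm{Opt}(\mathcal F,0)\le k$ that $r$-shatters depth $2k+\lfloor(1-2\varepsilon)E\rfloor$. Since $\varepsilon$ was arbitrary, the theorem follows. ∎

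### 3.4. Proofs of the main theorems

**Proof of Theorem 1:** Combine (3) with Theorem 5. ∎

**Proof of Theorem 2:** For the upper bound, use (3) when $r\le k/100$ and Theorem 4 when $r\ge16k$. In between, $4.173(k+r)=O(\sqrt{kr})$.

For the lower bound, Theorem 5 provides a constant $\delta\in(0,1/100)$ such that
$$\mathrm{Low}(k,r)\ \ge\ 2k+\sqrt{kr\ln(k/r)}\ \ge\ 2(k+r)+\tfrac12\sqrt{kr\ln(k/r)} \tag{13}$$
whenever $(\ln k)^6\le r\le\delta k$. This settles the case $r\le\delta k$. In the other two cases we take $c_0$ sufficiently large.

Suppose that $\delta k<r\le25k$. Take the class given by (13) for $k-1$ and $r_1=\lfloor\delta(k-1)\rfloor$. Add one new instance, and extend each function to it in both ways. This raises the clean mistake bound by at most 1. After the original trials, present the new instance $2(r-r_1)$ times. One of its two labels is wrong at most $r-r_1$ times. Hence $\mathrm{Low}(k,r)\ge2(k+r)+\Omega(k)$, which suffices in this range.

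Suppose that $r>25k$. Here we use a covering code, as in the lower bound of Cesa-Bianchi et al. (1996) for experts. Apply Lemma 4 with $h=\lfloor\sqrt{kr}\rfloor$ and $m=2r+h$. Every string is then within Hamming distance $r$ of a word of $\mathcal B$. We have $m\xi^2\le0.6k$ and $\ln r\le k^{1/6}$, so
$$|\mathcal B|\le2(m+1)^2e^{0.6k}\le2^k.$$
Regard $\mathcal B$ as a class of functions on $[m]$. The Halving algorithm learns it with at most $k$ mistakes, and it $r$-shatters depth $m\ge2(k+r)+\frac12\sqrt{kr}$. ∎

## 4. Conclusions

In the range of Theorem 2, tolerating $r$ corrupted examples raises a mistake bound of $k$ to $2(k+r)+\Theta(\sqrt{kr\ln(e+k/r)})$ in the worst case. To this accuracy, an algorithm that knows the whole function class does no better in the worst case than a strategy that can only run copies of a clean-data learner. Randomization saves a factor of two. When corruptions are few, exponential weights are optimal down to the constant in the second term.

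Two questions remain open. The first is the exact growth rate of $M(k,r)$ when $r/k$ is fixed, and with it the best constant in a bound of the form $c(k+r)$. We have lowered this constant from $4.4035$ to $4.173$, but we have no matching lower bound.

The second concerns very unequal parameters. We have not tried to optimize the exponent 6 in Theorems 1 and 2, and our construction does not determine the second term when $r$ is bounded.

## Appendix. Proofs of Lemmas 3 and 4

**Proof of Lemma 3:** For each message independently, draw $s$ independent uniform elements of $[P]$, and let its signal be the set of these elements. Fix $D$ with $|D|\le\varphi P$, and let $X$ count the messages whose signal lies in $D$. Each message is counted with probability at most $\varphi^s$, so
$$\mathbf E\,2^X\le(1+\varphi^s)^{\varphi^{-s}}\le e.$$
Hence $\Pr(X\ge P+2)\le e\,2^{-P-2}<2^{-P}$. A union bound over the at most $2^P$ sets $D$ finishes the proof. ∎

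**Proof of Lemma 4:** Choose an integer $a\in[h,h+2]$ with the same parity as $m$, and put $x=a/m\le\xi$. Let $q$ be the probability that a uniformly random word has inner product exactly $a$ with a given $y$. The standard entropy bound for binomial coefficients gives $q\ge e^{-mI(x)}/(m+1)$, where
$$I(x)=\frac{1+x}2\ln(1+x)+\frac{1-x}2\ln(1-x)=\sum_{i\ge1}\frac{x^{2i}}{2i(2i-1)}\le\frac{x^2+x^4}2.$$
Draw $\lceil m/q\rceil\le(m+1)/q$ independent random words. The probability that none has inner product at least $h$ with a given $y$ is at most $e^{-m}<2^{-m}$. So some choice works for every $y$. Adding the negations of these words gives $\mathcal B$. ∎
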